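# The Optimal Time–Data Tradeoff for Sparse and Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the running time of the fastest possible recovery algorithm depends on the number $m$ of Gaussian measurements. At any fixed accuracy, the optimal time has order $sd/\log(m/s)$ for $s$-sparse vectors in $\mathbb R^d$, and order $rn^3/\log(m/rn)$ for $n\times n$ matrices of rank $r$. Both laws hold from a constant multiple of the convex phase transition up to the ambient dimension. For a noisy block low-rank model, the optimal time is inversely proportional to $m$, up to logarithmic factors, over a polynomial range of sample sizes. The algorithms are asymptotically faster than one multiplication by the measurement matrix. The lower bounds apply to every algorithm and use no complexity assumption.

## 1 Introduction

Bruer, Tropp, Cevher, and Becker [1] argued that surplus measurements can be converted into speed. They increased the smoothing of a convex regularizer with the sample size $m$, and they found that the cost of their solver fell, both for sparse vectors and for low-rank matrices. That finding concerns one family of algorithms. It leaves open whether the problem itself becomes easier with more data, and by how much. We answer both questions.

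### 1.1 The problem

We observe
$$b=Ax+\sigma g ,$$
where $x\in\mathbb R^d$ is a fixed nonzero signal, and $A\in\mathbb R^{m\times d}$ and $g\in\mathbb R^m$ have independent standard normal entries. Matrix signals are vectorized, so their Euclidean norm is the Frobenius norm. An algorithm has random access to $A$ and $b$. Reading one entry, performing one elementary operation on real numbers, or drawing one random number takes one step.

Fix a class of signals and an accuracy $\varepsilon\in(0,1/3]$. The *optimal time* $T(m)$ is the least $T$ for which some algorithm always halts within $T$ steps and, for each $x$ in the class, returns $\hat x$ with $\|\hat x-x\|\le\varepsilon\|x\|$ with probability at least $2/3$.

The letters $C,c$ denote positive absolute constants that may change between appearances. The constant $C_\varepsilon$ depends only on $\varepsilon$.

### 1.2 Main results

**Theorem 1.1** (Sparse vectors). *Consider $s$-sparse vectors in $\mathbb R^d$, with $\sigma=0$. Assume that $s\ge\log d$, that $Cs\log(ed/s)\le m\le d$, and that $\varepsilon\ge e^{-d/s}$. Then*
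$$\frac{c\,sd}{\log(m/s)}\ \le\ T(m)\ \le\ \frac{C\,sd}{\log(m/s)}+C\big(d+s^2\log(d/s)\big)\log(1/\varepsilon).$$

For fixed $\varepsilon$, the two sides agree up to a constant factor. They also agree when $s=\lfloor d^{a}\rfloor$ with $0<a<1$ and $\varepsilon$ is any inverse polynomial in $d$. In that case, the optimal time falls from order $sd/\log\log d$ at $m\asymp s\log d$ to order $sd/\log d$ at $m=d$. In particular, the algorithm reads fewer entries than $s$ rows of $A$ contain. It is also stable under noise and approximate sparsity (Proposition 3.3).

**Theorem 1.2** (Low-rank matrices). *Consider $n\times n$ matrices of rank at most $r$, with $\sigma=0$. If $C_\varepsilon rn\le m\le n^2$, then*
$$\frac{c\,rn^3}{\log(m/rn)}\ \le\ T(m)\ \le\ \frac{C_\varepsilon\,rn^3}{\log(m/rn)} .$$

So the tradeoff is intrinsic in both examples of [1], and it is logarithmic. Other signal classes have a much larger one.

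**Theorem 1.3** (A polynomial tradeoff). *Let $n$ be a power of two, $d=n^4$, and $\sigma=1$. Consider signals made of $n^2$ blocks of size $n\times n$, where one block has unit norm and rank at most $r$ and the others vanish. If $\max\{C_\varepsilon rn,\ n^2/\sqrt r\}\le m\le n^2$, then*
$$\frac{dn^2}{m}\,(\log n)^{-C}\ \le\ T(m)\ \le\ C_\varepsilon\,\frac{dn^2}{m}\,(\log n)^{C}.$$

For $r=\lceil n^{2/3}\rceil$, this range runs from a constant multiple of the number of parameters up to $n^2$. The sample size grows by a factor of order $n^{1/3}$, and the optimal time falls by the same factor, up to logarithms.

### 1.3 Related work

Shalev-Shwartz and Srebro [2] and Chandrasekaran and Jordan [3] showed that particular methods speed up with more data. Oymak, Recht, and Soltanolkotabi [4] gave sharp rates for projected gradient descent with Gaussian measurements. The methods of [1, 4], like CoSaMP [5], multiply by $A$ in every iteration. For sparse vectors, one such product already costs at least a constant times $sd\log(d/s)$.

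Tradeoffs valid for all efficient algorithms have been derived from hardness conjectures [6, 7]. Unconditional lower bounds are known for first-order methods [8, 9] and for matrix–vector queries [10], but our algorithms lie outside those models. We count the entries read, as Clarkson, Hazan, and Woodruff [11] did for worst-case classification. To our knowledge, no earlier work gives matching unconditional bounds on total recovery time as a function of the sample size.

Our sparse algorithm combines three known ideas.

- It grows a support in stages [12] and reads only parts of rows. Murata and Suzuki [13] and Saad, Blanchard, and Arlot [14] use partial rows for more general designs. The noiseless bound in [13] amounts to $\tilde O(s^2d)$ entries.
- It discards columns by sequential tests, as in adaptive sensing [15, 16].
- It prefers rows with extreme residuals, as in selective genotyping [17] and Motzkin's method [18].

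Lower bounds for adaptive sensing [16, 19] rely on independent noise in each observation. In Theorems 1.1 and 1.2 there is no noise, the entries of a row are dependent given $b$, and a fully read row supplies an exact equation. Section 5 develops an argument that handles these features.

### 1.4 Roadmap

Section 2 collects two tools. Sections 3 and 4 give the algorithms for sparse vectors and low-rank matrices. Section 5 proves one lower bound that matches both. Section 6 proves Theorem 1.3.

## 2 Reading a Gaussian matrix

This section records the size of extreme measurements and the law of an adaptively chosen entry. We write $a_i$ for the $i$th row of $A$ and $\varphi_v$ for the density of $\mathcal N(0,v)$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere.

For numbers $M_1,\dots,M_m$ and real $0\le h\le m$, define
$$\Gamma_h:=\max\Big\{\sum_i u_iM_i^2:\ 0\le u_i\le1,\ \sum_iu_i\le h\Big\}.$$
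When $h$ is an integer, this is the sum of the $h$ largest squares.

**Lemma 2.1** (Extreme values).

*(a) If $\mathbb P\{|M_i|\ge z\}\le2e^{-z^2/2}$ for all $i$ and all $z\ge0$, then $\mathbb E\,\Gamma_h\le2h\log(2em/h)$.*

*(b) If the $M_i$ are independent standard normals and $m/p\ge C$, then the $p$th largest square is at least $\log(m/p)$, except with probability $e^{-p/4}$.*

*Proof.* For (a), use $\Gamma_h\le hz+\sum_i(M_i^2-z)_+$ and $\mathbb E(M_i^2-z)_+\le4e^{-z/2}$ with $z=2\log(2m/h)$. For (b), each square exceeds $\log(m/p)$ with probability at least $2p/m$. Apply Chernoff's bound. □

The *history* of a deterministic algorithm consists of $b$ and the entries read so far. We assume that no entry is read twice. If $R_i$ is the set of positions read in row $i$, put
$$y_i:=b_i-\sum_{j\in R_i}a_{ij}x_j,\qquad v_i:=\sigma^2+\sum_{j\notin R_i}x_j^2,\qquad \mu_i:=y_i/v_i. \tag{1}$$

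**Lemma 2.2** (Law of the next entry). *Fix $x$. Given the history, the next entry read has law*
$$a_{ij}\sim\mathcal N\big(x_j\mu_i,\ 1-x_j^2/v_i\big),$$
*provided that $v_i>0$. Put $t=x_j^2$ and $\zeta=x_ja_{ij}-t\mu_i$. Then $\zeta$ is centered normal with variance at most $t$. If $t<v_i$, the read changes $\mu_i$ by $-\zeta/(v_i-t)$.*

*Proof.* Each position is chosen as a function of the preceding history. Hence the unread parts of the rows, together with their noise terms, remain independent Gaussian vectors, each conditioned on one linear equation with value $y_i$. The first claim is the Gaussian conditioning formula. The new value of $\mu_i$ is $(y_i-t\mu_i-\zeta)/(v_i-t)$, which gives the last claim. □

## 3 Sparse vector recovery

This section proves the upper bound in Theorem 1.1. We allow any signal $x$ and any $\sigma\ge0$. To absorb the noise, append $g$ to $A$ as a column that is never read, and write $\bar x:=(x,\sigma)$.

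### 3.1 A sequential test for the columns

The test takes an estimate $z$, a scale $\hat\omega>0$, and positive integers $k$ and $\kappa$.

**Screen.** Take $\kappa k$ unused rows and compute $\gamma_i:=(b_i-\langle a_i,z\rangle)/\hat\omega$. Order the rows so that $|\gamma_1|\ge|\gamma_2|\ge\cdots$, and set $V_p:=\sum_{i\le p}\gamma_i^2$. For each column $j\le d$, read $a_{1j},a_{2j},\dots$ in turn. Reject the column at the first $p$ for which
$$V_p\ge200k\qquad\text{and}\qquad\Big|\sum_{i\le p}\gamma_ia_{ij}\Big|<\frac{V_p}{2\sqrt k}.$$
Accept the column if this never happens.

**Lemma 3.1** (Performance of the screen). *Let $f:=\bar x-z$ and $\omega:=\|f\|$. Assume that $\omega^2/2\le\hat\omega^2\le3\omega^2/2$ and $\kappa\ge C$.*

*(a) A column with $f_j^2\ge\omega^2/k$ is rejected with probability at most $1/8$.*

*(b) The expected number of accepted columns is at most $25k+Cde^{-\kappa/50}$.*

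*(c) The expected number of entries read by the tests is at most $C(d+dk/\log\kappa+\kappa k^2)$.*

*Proof.* Condition on the $\gamma_i$. The partial sums for column $j$ are distributed as $\beta V_p+\beta'W(V_p)$, where $W$ is a Brownian motion, $\beta=f_j\hat\omega/\omega^2$, and $0\le\beta'\le1$.

In case (a), we have $|\beta|\ge0.7/\sqrt k$. Rejection therefore requires $|W(V)|\ge V/(5\sqrt k)$ for some $V\ge200k$. By time inversion and the reflection principle, this has probability at most $2e^{-4}<1/8$.

All but $25k$ columns satisfy $f_j^2\le\omega^2/(25k)$, and hence $|\beta|\le1/(4\sqrt k)$. When $V_p\ge200k$, such a column survives step $p$ only if $|W(V_p)|\ge V_p/(4\sqrt k)$. So, for every $p$, it survives $p$ reads with probability at most
$$C\,\mathbb E\,e^{-V_p/(32k)}\le C\,\mathbb E\,e^{-\Gamma_p/(48k)}, \tag{2}$$
where $\Gamma_p$ is formed from $\kappa k$ standard normals. At $p=\kappa k$, the right side equals $C(1+1/(24k))^{-\kappa k/2}\le Ce^{-\kappa/50}$. This proves (b).

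Let $p_0:=\lfloor k\sqrt\kappa\rfloor$. By Lemma 2.1(b), except with probability $e^{-p_0/4}$, we have $\Gamma_p\ge\frac12\min\{p,p_0\}\log\kappa$ for all $p$. The sum of (2) over $0\le p<\kappa k$ is thus at most
$$C\big(1+k/\log\kappa+\kappa k\,e^{-c\sqrt\kappa}\big)\le C(1+k/\log\kappa).$$
Each exceptional column costs at most $\kappa k$ reads. This proves (c). □

### 3.2 The recovery algorithm

Let $K_1:=4800$, and let $K_2,K_3$ be large absolute constants. Set
$$\kappa:=\Big\lfloor\min\Big\{\frac m{2K_1s},\ 200\sqrt{d/s}\Big\}\Big\rfloor,\qquad\bar t:=\lceil\log_2(1600/\varepsilon^2)\rceil .$$
Reserve $m_0=\lceil Cs\log(ed/s)\rceil\le m/2$ rows. Let $\Phi$ and $b^0=\Phi\bar x$ be these rows and their measurements, divided by $\sqrt{m_0}$.

**Fact 3.2** (Restricted isometry [20, Lem. 5.1 and a union bound]). *With probability at least $0.99$, for every $J$ with $|J|\le K_2s$ and all $f,f'$ in the span of $\bar x$ and the coordinate vectors indexed by $J$,*
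$$|\langle\Phi f,\Phi f'\rangle-\langle f,f'\rangle|\le\tfrac12\|f\|\,\|f'\|.$$

**Algorithm.** Start from $z_0=0$ and $J_0=\emptyset$. For $t=0,\dots,\bar t-1$, perform the following steps.

1. Compute $\hat\omega_t:=\|b^0-\Phi z_t\|$, $\ \lambda_t^2:=2^{-t}\hat\omega_0^2/s$, and $k_t:=\lfloor4\hat\omega_t^2/\lambda_t^2\rfloor$.
2. If $k_t\ge1$, run the screen with $(z_t,\hat\omega_t,k_t,\kappa)$. Form $J_{t+1}$ by adding any accepted columns to $J_t$.
3. Set $z_{t+1}:=z_t+\big(\Phi^T(b^0-\Phi z_t)\big)_{J_{t+1}}$.

Return the last estimate computed. Stop early as soon as one of the following occurs:

- (i) $k_0+\dots+k_t>K_1s$;
- (ii) $|J_{t+1}|>K_2s$;
- (iii) the tests have read more than $K_3(d\bar t+sd/\log\kappa+\kappa s^2)$ entries.

Rule (i) ensures that the screens use at most $m/2$ rows.

**Proposition 3.3** (Error bound for sparse vector recovery). *Let $s,m,\varepsilon$ be as in Theorem 1.1. Let $S$ index the $s$ largest entries of $x$ in magnitude, and put $\eta^2:=\|x-x_S\|^2+\sigma^2$. The algorithm runs within the upper bound of Theorem 1.1. With probability at least $0.9$, its output satisfies*
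$$\|\hat x-x\|\le33\,\eta+\varepsilon\|x\| .$$

*Proof.* Condition on reserved rows that satisfy Fact 3.2. Put
$$\omega_t:=\|\bar x-z_t\|,\qquad e_t:=\|\bar x-\bar x_{J_t}\|^2 .$$
Fact 3.2 gives $\omega_t^2/2\le\hat\omega_t^2\le3\omega_t^2/2$, so Lemma 3.1 applies to each screen, conditionally on the past. It also shows that $\bar x-z_{t+1}$ has norm at most $\omega_t/2$ on $J_{t+1}$. Therefore,
$$\omega_0^2=e_0,\qquad\omega_{t+1}^2\le\tfrac14\omega_t^2+e_{t+1}. \tag{3}$$

The hypotheses imply $\kappa\ge100\log(d/s)$ and $\bar t\le Cd/s$. By rule (i) and Lemma 3.1(b), the expected number of acceptances is at most $25K_1s+Cd\bar t(s/d)^2\le Cs$. Lemma 3.1(c) bounds the expected number of reads in the same way. For large $K_2$ and $K_3$, Markov's inequality shows that rules (ii) and (iii) each apply with probability at most $0.01$.

Next we bound the total work over all scales. Let $t^*$ be the largest $t\le\bar t$ with $s\lambda_t^2\ge\eta^2/2$; the value $t=0$ qualifies. Let $\Sigma$ be the sum of $e_t/\lambda_t^2$ over those $t\le t^*$ for which $z_t$ is computed. We have
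$$e_t\le\eta^2+\sum_{j\in S\setminus J_t}x_j^2 .$$
The term $\eta^2$ contributes at most $4s$ to $\Sigma$.

Fix $j\in S$. The rounds with $\lambda_t>|x_j|$ contribute at most $2$ for this index. If $\lambda_t\le|x_j|$ and $j\notin J_t$, then $\omega_t\ge\lambda_t$, so $k_t\ge\omega_t^2/\lambda_t^2\ge\omega_t^2/x_j^2$. The screen then misses $j$ with probability at most $1/8$, while the weight $\lambda_t^{-2}$ only doubles. The expected contribution of these later rounds is thus at most $\frac43\max\{2,x_j^2/\lambda_0^2\}$. Since $\sum_jx_j^2/\lambda_0^2\le2s$, we obtain $\mathbb E\Sigma\le12s$.

Hence $\Sigma\le400s$ with probability at least $0.97$. Assume this, and assume that rules (ii) and (iii) never apply. Summing over the same rounds, (3) gives
$$\sum_t\omega_t^2/\lambda_t^2\le2\Sigma\le800s,\qquad\sum_tk_t\le4800s .$$
So rule (i) does not apply before $z_{t^*}$ is computed, and $\omega_{t^*}^2\le800s\lambda_{t^*}^2$. Because $e_t$ is nonincreasing and $e_{t^*}\le\omega_{t^*}^2$, relation (3) keeps every later $\omega_t^2$ below $\frac43\omega_{t^*}^2$.

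If $t^*<\bar t$, then $s\lambda_{t^*}^2<\eta^2$, and the error is at most $33\eta$. If $t^*=\bar t$, the error is at most $\varepsilon\|\bar x\|\le\varepsilon\|x\|+\eta$.

It remains to count operations. Rule (iii) bounds the cost of the tests. Computing and sorting the residuals in all screens costs $O(\kappa s^2)$, since $s\ge\log d$. Steps 1 and 3 cost $O(m_0s)$ per round. Finally, $\kappa\ge\sqrt{m/s}$ and $\kappa s^2\le200s^2\sqrt{d/s}\le Csd/\log(m/s)$. □

## 4 Low-rank matrix recovery

This section proves the upper bound in Theorem 1.2. At fixed accuracy, one selection of extreme measurements is enough.

**Fact 4.1** (Randomized low-rank approximation [21, Thm. 1.2]). *Let $Y\in\mathbb R^{n\times n}$ and $r\le n/4$. Randomized subspace iteration with target rank $2r$ and $\lceil\log n\rceil$ power steps takes time $O(rn^2\log n)$. It returns $Z$ of rank at most $4r$ with $\mathbb E\|Y-Z\|_{\rm op}\le C\sigma_{r+1}(Y)$.*

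**Proposition 4.2** (Error bound for low-rank matrix recovery). *Let $X$ have rank at most $r$, let $\sigma\le\|X\|_{\rm F}$, and let $C_\varepsilon rn\le m\le n^2$. In time $C_\varepsilon rn^3/\log(m/rn)$, one can compute $Z$ such that $\|Z-X\|_{\rm F}\le\varepsilon\|X\|_{\rm F}$ with probability at least $0.9$.*

*Proof.* Put $L:=\log(m/rn)$ and $p:=\lceil C_1rn/(\varepsilon^2L)\rceil$, where $C_1$ is a large constant. Let $I$ index the $p$ largest $|b_i|$, and form the $n\times n$ matrix
$$Y:=\frac{\|b\|^2}{m}\cdot\frac{\sum_{i\in I}b_ia_i}{\sum_{i\in I}b_i^2}.$$
Let $\omega^2:=\|X\|_{\rm F}^2+\sigma^2$. Given $b$, the rows are independent Gaussians with means $b_iX/\omega^2$ and covariance at most the identity. Hence $Y=\alpha(X+E)$, where $\alpha=\|b\|^2/(m\omega^2)$ and $E$ is centered Gaussian with covariance at most $\omega^2/\Gamma_p$ times the identity. Here $\Gamma_p$ is formed from the numbers $b_i/\omega$. It follows that
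$$\mathbb E\big[\|E\|_{\rm op}\mid b\big]\le2\omega\sqrt{n/\Gamma_p}.$$

For large $C_\varepsilon$, Lemma 2.1(b) and Chebyshev's inequality give $\Gamma_p\ge pL/2$ and $|\alpha-1|\le\varepsilon/2$ with probability at least $0.98$. Apply Fact 4.1 to $Y$. We have $\sigma_{r+1}(Y)\le\alpha\|E\|_{\rm op}$, and $Z-\alpha X$ has rank at most $5r$. By Markov's inequality, with probability at least $0.9$,
$$\|Z-X\|_{\rm F}\le C\omega\sqrt{\frac{rn}{pL}}+\frac\varepsilon2\|X\|_{\rm F}\le\varepsilon\|X\|_{\rm F}.$$
The time is $O(m\log m+pn^2+rn^2\log n)$. □

## 5 A lower bound for all algorithms

This section proves a bound that covers both signal classes. Fix $N$ disjoint groups of $w$ coordinates each.

**Theorem 5.1** (Entries needed for recovery). *Let $s\ge C$, $N\ge Cs$, $m\ge3s$, and $\sigma=0$. Consider unit vectors that are supported on $s$ groups and constant on each group. Suppose that an algorithm recovers each such vector to error $1/3$ with probability at least $2/3$. Then, in the worst case, it reads at least*
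$$\frac{c\,sNw}{\log(m/s)}$$
*entries of $A$. This holds even if $b$ and all computation are free.*

We compare the true experiment with one in which the first reads in each group receive false answers. In that experiment, finding much of the support is exponentially unlikely. We then show that true answers improve the odds by a factor of at most $e^{Cs}$, outside an event of small probability.

### 5.1 The hard instance

Choose a uniformly random set $S$ of $s$ *active* groups and a uniformly random unit vector $\xi\in\mathbb R^S$. Let $x$ equal $\xi_l/\sqrt w$ on group $l\in S$. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ under this prior.

Fix a small absolute constant $\theta\le1/8$, and set
$$k:=\lceil\theta s\rceil,\qquad h:=\frac s{4\log(m/s)},\qquad q:=\lfloor hkw/s\rfloor .$$
Then $h\le s/4$ and $h\log(2em/h)\le2s$.

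Call $\xi$ *spread* if every $2k$ of its coordinates have squared norm at most $1/2$. Apply Lemma 2.1(a) to a Gaussian vector in $\mathbb R^s$, whose length and direction are independent. It shows that the $2k$ largest squares of $\xi$ have expected sum at most $(4k/s)\log(es/k)$. We choose $\theta$ so that $\xi$ is spread with probability at least $0.95$.

The first $q$ reads in the columns of a group are *early*, and the rest are *late*. A group *opens* at its first late read. Suppose, for a contradiction, that
$$\text{the algorithm reads at most }\alpha N(q+1)\text{ entries},\qquad s\le\alpha N, \tag{4}$$
where $\alpha\le1/4$ is an absolute constant chosen last. Since $q+1\ge\theta hw$, refuting (4) proves the theorem.

Extend the algorithm so that it finally opens the $s$ groups on which $\hat x$ has the largest norm. At most $2\alpha N$ groups open in total. Let $\mathcal E$ be the event that $k$ active groups open, and stop the run just after the read at which this happens.

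If $\|\hat x-x\|\le1/3$, then the restriction of $\hat x$ to those $s$ groups is within $2/3$ of $x$. These groups therefore carry at least $5/9$ of $\|x\|^2$. If $\xi$ is also spread, then $\mathcal E$ occurs. Thus
$$\mathbb P(\mathcal E)\ge2/3-0.05. \tag{5}$$

### 5.2 The decoy experiment

Let $\mathbb Q$ be the law of the run when early reads are answered from an independent copy of $A$. Late reads are answered from $A$, and $b=Ax$ as before.

Define $y_i'$ and $v_i'$ as in (1), counting only late reads. Under $\mathbb Q$, the density of a history given $x$ is
$$\prod_{\text{answers }a}\varphi_1(a)\ \prod_{i=1}^m\varphi_{v_i'}(y_i'). \tag{6}$$

**Lemma 5.2** (Search with decoys). $\mathbb Q(\mathcal E)\le(4e\alpha/\theta)^k$.

*Proof.* Because $\|x\|=1$, the density (6) depends on $x$ only through its values on the open groups. Given the history and those values, the remaining active groups are therefore uniformly placed among the unopened ones. Each newly opened group is active with conditional probability at most $2s/N$. A union bound gives
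$$\mathbb Q(\mathcal E)\le\binom{\lfloor2\alpha N\rfloor}{k}\Big(\frac{2s}N\Big)^k\le\Big(\frac{4e\alpha s}k\Big)^k\le\Big(\frac{4e\alpha}\theta\Big)^k.\qquad\square$$

### 5.3 Lightly read rows

A row becomes *heavy* when it has received $kw$ early reads in active groups. Let $H$ be the set of heavy rows at the end of the run. There are at most $sq$ early reads in active groups, so $|H|\le h$.

**Lemma 5.3** (Likelihood ratio of the light rows). *Fix $S$ and a spread $\xi$. With $\mathbb P$-probability at least $0.9$, at the end of the run,*
$$\prod_{i\notin H}\frac{\varphi_{v_i}(y_i)}{\varphi_{v_i'}(y_i')}\le e^{Cs}\qquad\text{and}\qquad\sum_{i\in H}(y_i')^2\le Cs. \tag{7}$$

*Proof.* Let $u_i:=v_i'-v_i$, which is the sum of $x_j^2$ over the early reads in row $i$. Then $\sum_iu_i\le q/w\le h$.

*Step 1: A bound on all residuals.* We generate the run from independent Brownian motions $W_i$ on $[0,1]$. Put $b_i=W_i(1)$, and assign to row $i$ the interval $[u_i,v_i']$, initially $[0,1]$. A read with $x_j\ne0$ removes a piece of length $x_j^2$ from this interval. The piece comes from the left end if the read is early and from the right end if it is late. The answer is the increment of $W_i$ over the piece, divided by $x_j$. Reads with $x_j=0$ receive fresh normals.

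Given the history, the $W_i$ are independent Brownian bridges on their current intervals, with total increments $y_i$. So the answers have the law in Lemma 2.2. Put $M_i:=\max|W_i|$. At all times,
$$|y_i'|=|W_i(v_i')|\le M_i,\qquad|y_i|\le2M_i .$$
For these $M_i$, Lemma 2.1(a) gives $\mathbb E\Gamma_h\le4s$.

*Step 2: The stopped likelihood ratio.* In this step and the next, freeze the quantities attached to a row just after it becomes heavy. Up to that time, the row has at most $kw$ early reads and $kw$ late reads in active groups. Since $\xi$ is spread, $1/2\le v_i\le v_i'\le1$, and so $|\mu_i|\le4M_i$. Define
$$Z_i:=\log\frac{\varphi_{v_i}(y_i)}{\varphi_{v_i'}(y_i')},\qquad Z:=\sum_iZ_i .$$

Initially $Z=0$. Consider a read in an unfrozen row, with $t=x_j^2$. The increment of $Z$ is the logarithm of a ratio of two densities, evaluated at the answer. The numerator is the true conditional law $\mathcal N(x_j\mu_i,1-t/v_i)$. The denominator is $\mathcal N(0,1)$ for an early read and $\mathcal N(x_jy_i'/v_i',1-t/v_i')$ for a late read. Consequently, $\mathbb Ee^{-Z}\le1$, and $\mathbb EZ$ is the expected sum of the corresponding relative entropies.

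*Step 3: The relative entropies.* For two normal laws with variance ratio $\rho=\tau_1/\tau_2\in[1/2,1]$,
$$\mathrm{KL}\big(\mathcal N(\beta_1,\tau_1)\,\|\,\mathcal N(\beta_2,\tau_2)\big)\le\frac{1-\rho}4+\frac{(\beta_1-\beta_2)^2}{2\tau_2}. \tag{8}$$
Put $D_i:=y_i'-v_i'\mu_i$. By (8), an early read contributes at most $t(1+\mu_i^2)/2$. For a late read, $1-\rho=tu_i/(v_i(v_i'-t))\le4tu_i$, and the means differ by $x_jD_i/v_i'$. It contributes at most $tu_i+4tD_i^2$.

By Lemma 2.2, an early read changes $D_i$ by $v_i'\zeta/(v_i-t)$, and a late read changes it by $u_i\zeta/(v_i-t)$. Thus $D_i$ is a martingale started at zero. Its increments have variance at most $4t$ and $4u_i^2t$ in the two cases.

Let $\bar u_i\le1/2$ be the final frozen value of $u_i$. The values of $t$ for late reads sum to at most $1/2$, so the variances sum to at most $5\bar u_i$. Doob's inequality gives $\mathbb E\max D_i^2\le20\,\mathbb E\bar u_i$. Adding all contributions,
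$$\mathbb EZ\le\mathbb E\sum_i\bar u_i(41+8M_i^2)\le41h+8\,\mathbb E\Gamma_h\le Cs .$$

*Step 4: Removing the heavy rows.* The negative part of $Z$ is at most $e^{-Z}$, so $\mathbb EZ_+\le Cs+1$. By Markov's inequality, $Z\le Cs$ and $\Gamma_h\le Cs$ with probability at least $0.9$. Each frozen value satisfies $Z_i\ge-y_i^2/(2v_i)\ge-4M_i^2$. Hence
$$\sum_{i\notin H}Z_i\le Z+4\Gamma_h .$$
Step 1 gives $\sum_{i\in H}(y_i')^2\le\Gamma_h$ for the final, unfrozen values. □

### 5.4 Heavily read rows

A heavy row may impose an exact equation on $x$, so for fixed $x$ it need not have a likelihood ratio. We handle these rows by averaging over the amplitudes of the unopened groups.

**Lemma 5.4** (Comparison of the experiments). $\mathbb P(\mathcal E)\le0.2+e^{Cs}\,\mathbb Q(\mathcal E)$, *where $C$ does not depend on $\alpha$.*

*Proof.* Condition on $S$ throughout. Let $G\in\mathbb R^{m\times S}$ contain the sum of each row of $A$ over each active group, divided by $\sqrt w$. Then $G$ is standard Gaussian and $b=G\xi$.

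Take any $H'\subset[m]$ with $|H'|\le h$ and any $U\subset S$ with $|U|=s-k$. The determinant $\Delta(H',U):=\det(G_{H'U}G_{H'U}^T)$ is distributed as a product of independent chi-square variables with $|U|,\dots,|U|-|H'|+1$ degrees of freedom. So $\mathbb E\Delta^{-1}\le(4/s)^{|H'|}$. There are at most $(em/h)^h2^s\le e^{3s}$ such pairs. By Markov's inequality, with probability at least $0.95$, all of them satisfy
$$\Delta(H',U)\ge(s/4)^{|H'|}e^{-3s}/20. \tag{9}$$
Let $\mathcal G$ be the event that $\xi$ is spread and that (7) and (9) hold. Then $\mathbb P(\mathcal G)\ge0.8$.

A *pattern* $\pi$ is the ordered list of positions read in a run that ends with $\mathcal E$. It determines the early and late labels, the set $H$, the set $O$ of $k$ open active groups, and $U:=S\setminus O$.

Fix $\pi$. Let $a$ list the entries at its positions, together with all active entries in the rows of $H$. Under $\mathbb Q$, take the late entries of $a$ from $A$ and the others from the independent copy. In both experiments, $a$ is standard Gaussian and independent of $\xi$. In both, the run has pattern $\pi$ exactly when $(a,b)$ belongs to the same set $F_\pi$. Given $(\xi,a)$, the two laws of $b$ are as follows.

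- Under $\mathbb P$, we have $b_H=G_H\xi$, where $G_H$ is a function of $a$. The other $b_i$ are independent, with densities $\varphi_{v_i}(y_i)$.
- Under $\mathbb Q$, all $b_i$ are independent, with densities $\varphi_{v_i'}(y_i')$. These depend on $\xi$ only through $\xi_O$.

Let $F$ be the set of triples $(\xi_O,a,b)$ for which $(a,b)\in F_\pi$, $\|\xi_O\|^2\le1/2$, the second bound in (7) holds, and (9) holds for $(H,U)$. The first bound in (7) gives
$$\mathbb P(\pi,\mathcal G)\le e^{Cs}\,\mathbb E\int\mathbf 1_F\big(\xi_O,a,(G_H\xi,b_{H^c})\big)\prod_{i\notin H}\varphi_{v_i'}(y_i')\,db_{H^c}. \tag{10}$$

The integrand depends on $\xi_U$ only through $G_H\xi$. Given $(\xi_O,a)$, the vector $\xi_U$ is uniform on a sphere, whose squared radius is at least $1/2$ on $F$. The projection of a uniform unit vector in $\mathbb R^\nu$ onto $p\le\nu-2$ dimensions has density at most $(\nu/2)^{p/2}$. Therefore, on $F$, the conditional density of $G_H\xi$ is at most
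$$s^{|H|/2}\,\Delta(H,U)^{-1/2}\le e^{Cs}.$$
On $F$ we also have $v_i'\in[1/2,1]$ for every row, and so $\prod_{i\in H}\varphi_{v_i'}(y_i')\ge e^{-Cs}$. Inserting both bounds into (10) yields
$$\mathbb P(\pi,\mathcal G)\le e^{Cs}\,\mathbb E\int\mathbf 1_F(\xi_O,a,b)\prod_{i=1}^m\varphi_{v_i'}(y_i')\,db\le e^{Cs}\,\mathbb Q(\pi).$$
Sum over $\pi$ and average over $S$. □

*Proof of Theorem 5.1.* For a small enough absolute constant $\alpha$, Lemmas 5.2 and 5.4 give $\mathbb P(\mathcal E)\le0.3$. This contradicts (5). □

### 5.5 Proofs of Theorems 1.1 and 1.2

The upper bounds are Propositions 3.3 and 4.2. For the sparse lower bound, apply Theorem 5.1 with $w=1$ and $N=d$.

For matrices, choose $r$ disjoint sets of $w=\lfloor n/r\rfloor$ columns of $X$. A group consists of the entries of one row of $X$ within one such set. There are $N=rn$ groups, and $Nw\ge n^2/2$. Every signal in Theorem 5.1 now has rank at most $r$. Apply that theorem with $s=\lfloor rn/C\rfloor$, and note that $\log(m/s)\le C\log(m/rn)$. □

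## 6 A polynomial tradeoff

This section proves Theorem 1.3. Write $\ell:=\log n$ and $K:=n^2$. The hypotheses make $n$ large, and they imply $m^3\ge rn\cdot(n^2/\sqrt r)^2=n^5$.

### 6.1 The algorithm

Once the active block is known, Proposition 4.2 recovers it in time $C_\varepsilon rn^3\le C_\varepsilon d$. It therefore suffices to locate the block.

**Proposition 6.1** (Locating the block). *The active block can be found in time $O(\ell^CdK/m)$ with probability at least $0.9$.*

*Proof.* By ignoring rows, we may assume that $n^{5/3}\le m\le K/\ell^4$. This loses a factor $O(\ell^4)$. For $p\le m$, define
$$z_j(p):=\sum_{i\le p}b_ia_{ij}\Big/\Big(\sum_{i\le p}b_i^2\Big)^{1/2}.$$
Given $b$, the vector $z(p)$ has law $\mathcal N(\beta_px,\ I-xx^T/2)$, where $\beta_p^2=\frac14\sum_{i\le p}b_i^2$. With probability $1-o(1)$, we have $\beta_p^2\ge p/4$ for all $p\ge\ell^2$. We run two tests.

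*Test for small entries.* Sample each column with probability $f:=\ell^3K/m^2$. Flag a block with $\nu$ sampled columns if their values $z_j(m)^2$ sum to at least $\nu+\ell\sqrt{fK}$. With probability $1-o(1)$, every block has $\nu\le2fK$, and chi-square tail bounds show that no inactive block is flagged.

Suppose that the entries with $x_j^2\le K/m^2$ carry at least half of $\|x\|^2$. By Chernoff's bound, the sampled entries have squared norm at least $f/4$ with probability $1-o(1)$. The sampled part of $z(m)$ then has squared mean length
$$\Lambda\ge mf/16=\ell^{3/2}\sqrt{fK}/16 .$$
The statistic has mean at least $\nu-1+\Lambda$ and variance at most $2\nu+4\Lambda$. By Chebyshev's inequality, the active block is flagged with probability $1-o(1)$.

*Test for large entries.* For each power of two $k\le2m^2/K$, sample each column with probability $\min\{1,\ell^2/k\}$. Set $p=\lceil k\ell^2\rceil\le m$. Flag a block if one of its sampled columns has $|z_j(p)|\ge\ell/4$. A union bound shows that no inactive block is flagged, with probability $1-o(1)$.

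Suppose that the entries with $x_j^2>K/m^2$ carry at least half of $\|x\|^2$. For one of these $k$, at least $ck/\ell$ entries satisfy $1/k\le x_j^2<2/k$. With probability $1-o(1)$, one of them is sampled. Its statistic has mean at least $\ell/2$ in magnitude, so it flags the block with probability $1-o(1)$.

One of the two suppositions always holds. The expected time is $O(dfm+d\ell^5)$. Stop the procedure at $100$ times this bound. □

### 6.2 The lower bound

We write $\lesssim$ for inequalities that hold up to a factor $\ell^C$. An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$.

**Lemma 6.2** (Martingale tails). *Let $\zeta_t$ be standard normal and independent of the past, and let $\alpha_t,\beta_t$ be predictable. Fix $V>0$. Except with probability $2e^{-z}$,*
$$\Big|\sum_{t\le p}\big(\alpha_t\zeta_t+\beta_t(\zeta_t^2-1)\big)\Big|\le C\sqrt V\,(1+z)$$
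*for every $p$ such that $\sum_{t\le p}(\alpha_t^2+\beta_t^2)\le V$.*

*Proof.* Stop before the sum of squares exceeds $V$, and let $\Sigma_p$ be the stopped martingale. For $\lambda=\pm1/(4\sqrt V)$, the process $\exp\big(\lambda\Sigma_p-C\lambda^2\sum_{t\le p}(\alpha_t^2+\beta_t^2)\big)$ is a supermartingale. Apply the maximal inequality. □

Choose $r$ columns of an orthogonal $n\times n$ Hadamard matrix to form $\Psi$. Its rows satisfy $\|\psi_k\|^2=r/n$. By Hoeffding's inequality for sampling without replacement, we can arrange that $|\langle\psi_k,\psi_{k'}\rangle|\lesssim\sqrt r/n$ for all $k\ne k'$. Let the active block be $x=U\Psi^T$, where $U$ is uniform on the unit sphere of $\mathbb R^{n\times r}$.

**Proposition 6.3** (Testing one block). *Put $\gamma:=m/n^2$, and let $1/n^2\le B\le1/\gamma$. Suppose that an algorithm sees $b$ and reads at most $Bn^2$ entries in the columns of one block. Let $\mathbb P$ be the law of its history when that block is active with the prior above. Let $\mathbb Q$ be the law when $b\sim\mathcal N(0,2I)$ is independent of $A$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim B\gamma$.*

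*Proof.* We may assume that the algorithm is deterministic. The vector $b$ has the same law in both experiments. We show that the sign of each $x_j$ stays almost undetermined, so that each answer is almost standard normal.

*Step 1: Reflections.* For a coordinate $j=(p,k)$, reflect row $p$ of $U$ across the hyperplane orthogonal to $\psi_k$. This map is an involution that preserves the prior. It produces a unit signal $\tilde x$ with $\tilde x_j=-x_j$. The difference $\delta:=x-\tilde x$ is supported on row $p$, where
$$\delta_{(p,k')}=2x_j\langle\psi_k,\psi_{k'}\rangle/\|\psi_k\|^2 .$$
It is overwhelmingly likely that, for every $j$,
$$|x_j|\lesssim\frac1n,\qquad\max_{l\ne j}|\delta_l|\lesssim\frac1{n\sqrt r},\qquad\|\delta\|\lesssim\frac1{\sqrt{nr}}. \tag{11}$$

*Step 2: A reflection barely changes the likelihood.* Fix $x$ satisfying (11), and fix $j$. Let $\tilde y_i,\tilde v_i,\tilde\mu_i$ be the quantities (1) computed from $\tilde x$ and the actual history. Both $v_i$ and $\tilde v_i$ lie in $[1,2]$, and $|v_i-\tilde v_i|\le2\|\delta\|$.

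Use Lemmas 2.2 and 6.2 with $z=\ell^2$. It is overwhelmingly likely that $|\mu_i|\lesssim1$ for all rows and times. Next,
$$\tilde y_i-y_i=\sum_{l\in R_i}\delta_la_{il}.$$
The conditional means of these terms sum to at most $\|\delta\|\max|\mu_i|$ in magnitude, and their variances sum to at most $\|\delta\|^2$. So it is overwhelmingly likely that, at all times,
$$|\mu_i|\lesssim1,\qquad|\mu_i-\tilde\mu_i|\lesssim\|\delta\|. \tag{12}$$

Suppose that read number $t$ is at $(i,l)$. Its conditional laws under $x$ and $\tilde x$ are normal, with variances in $[1/2,1]$. Let $\Delta_t$ be the absolute difference of their means plus that of their variances. By (12), $\Delta_t\lesssim|\delta_l|+|x_l|\,\|\delta\|$. Column $j$ can be read at most $m$ times, so
$$\sum_t\Delta_t^2\lesssim\frac m{n^2}+\frac Br+\frac B{nr}\lesssim\gamma .$$
The last step uses $B\le1/\gamma$ and $r\gamma^2\ge1$.

Write $\zeta_t$ for the standardized answer. The log-likelihood ratio of $\tilde x$ to $x$ starts at zero, and its increment at step $t$ is
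$$\alpha_t\zeta_t+\beta_t(\zeta_t^2-1)+O(\Delta_t^2),\qquad|\alpha_t|+|\beta_t|\le C\Delta_t .$$
By Lemma 6.2 and a union bound, it is overwhelmingly likely that this log-ratio is $\lesssim\sqrt\gamma$ in magnitude, for all $j$ and all times.

*Step 3: The next answer.* Suppose that the next read is at $(i,j)$. Condition on the history and on the unordered pair $\{x,\tilde x\}$ for this $j$. By convexity, the extra conditioning can only increase the expected relative entropy to $\mathcal N(0,1)$.

The answer is now a mixture of two normal laws, with means $x_j\mu_i$ and $-x_j\tilde\mu_i$. The odds of the two components equal the likelihood ratio in Step 2. When the preceding bounds hold for the current history, the mean $\bar\mu$ of the mixture satisfies
$$|\bar\mu|\lesssim|x_j|\big(\sqrt\gamma+\|\delta\|\big)\lesssim\sqrt\gamma/n .$$

If $f_1,f_2$ are the densities of $\mathcal N(\beta_1,1-\tau_1)$ and $\mathcal N(\beta_2,1-\tau_2)$, then
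$$\int\frac{f_1f_2}{\varphi_1}=\frac1{\sqrt{1-\tau_1\tau_2}}\exp\frac{2\beta_1\beta_2-\tau_2\beta_1^2-\tau_1\beta_2^2}{2(1-\tau_1\tau_2)} .$$
Our components have $|\beta|\lesssim n^{-1}$ and $\tau\lesssim n^{-2}$, so this integral differs from $1+\beta_1\beta_2$ by $\lesssim n^{-4}$. The chi-square divergence of the mixture from $\mathcal N(0,1)$ is therefore $\lesssim\bar\mu^2+n^{-4}\lesssim\gamma/n^2$. This also bounds its relative entropy.

On the exceptional event, convexity and (8) bound the relative entropy by the conditional mean of $1+\mu_i^2$. That variable has second moment at most $Cm$, by Doob's inequality applied to each row. By Cauchy–Schwarz, the exceptional event contributes $n^{-\omega(1)}$.

The chain rule over at most $Bn^2$ reads completes the proof. □

*Proof of Theorem 1.3.* Section 6.1 gives the upper bound. For the lower bound, take $B=1/(\gamma\ell^{C})$ with $C$ large, and put $T_0:=\lfloor Bn^2\rfloor$. By Proposition 6.3 and Pinsker's inequality, a test that makes at most $T_0$ reads in a block has advantage at most $1/10$. Entries in the other blocks are independent of the block and of $b$, so they act only as random coins.

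Suppose that an algorithm makes at most $n^2T_0/10$ reads. Let it *name* the block on which its output has the largest norm. A successful run names the active block.

Let $\mathcal E_l$ be the event that the algorithm requests more than $T_0$ entries in block $l$ or names that block. This event is decided by at most $T_0$ reads in block $l$. Under $\mathbb Q$, its probability averaged over $l$ is at most $1/10+n^{-2}$. When the active block is uniformly random, the probability of success is thus at most $1/5+n^{-2}<2/3$. Hence
$$T(m)\ge n^2T_0/10\ge\ell^{-C}\,dn^2/m.\qquad\square$$

## 7 Conclusion

Additional measurements reduce the optimal recovery time in two ways. They offer a wider choice of extreme residuals, which saves a logarithmic factor. For sparse vectors and low-rank matrices, no algorithm can save more. They also allow a few columns to be estimated accurately in place of many columns estimated poorly, which can save a polynomial factor.

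We have not determined the sharp constants or the dependence on $\varepsilon$ in Theorem 1.2. Our proof of the lower bound in Theorem 1.3 uses both the noise and the condition $m\ge n^2/\sqrt r$. We do not know whether either is necessary.

## References

[1] J. J. Bruer, J. A. Tropp, V. Cevher, and S. R. Becker. Time–data tradeoffs by aggressive smoothing. In *NIPS*, 2014, with supplementary material.

[2] S. Shalev-Shwartz and N. Srebro. SVM optimization: Inverse dependence on training set size. In *ICML*, 2008.

[3] V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *Proc. Natl. Acad. Sci. USA*, 110(13), 2013.

[4] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory*, 64(6), 2018.

[5] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26(3), 2009.

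[6] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[7] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

[8] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

[9] A. Montanari and Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59(5), 2012.

[12] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 58(2), 2012.

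[13] T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765, 2018.

[14] E. M. Saad, G. Blanchard, and S. Arlot. Online orthogonal matching pursuit. arXiv:2011.11117, 2020.

[15] J. Haupt, R. M. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57(9), 2011.

[16] M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, 60(12), 2014.

[17] E. S. Lander and D. Botstein. Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, 121(1), 1989.

[18] J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. *BIT Numer. Math.*, 59, 2019.

[19] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59(1), 2013.

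[20] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28(3), 2008.

[21] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2), 2011.
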